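# Nonparametric frontier estimation when inputs and outputs carry independent errors of unknown distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of a free disposal production set from one cross section in which every input and every output is observed with additive error. The true unit, the input error vector and the output error vector are mutually independent, and the two error distributions are arbitrary and unknown. The distribution of the true units is then not identified. We prove that the production set is identified nevertheless, provided that the true units are nonnegative and that the origin is the only point of their support with zero input (inaction and no free lunch). If bounded inputs also yield bounded outputs, a single estimator is strongly consistent for all such technologies and all error distributions.

For rates, we consider compactly supported units with polynomial mass near the frontier and output at most of order $|x|^\gamma$ at input $x$, where $0<\gamma\le1$. The characteristic function of the errors is bounded away from zero on a fixed neighbourhood of the origin. The minimax Hausdorff risk then has exact order $\{(\log\log n)^2/\log n\}^{\min(1,2\gamma)}$. This coincides with the minimax order under known standard normal errors if and only if $\gamma\ge1/2$.

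**Keywords:** Production frontier, errors in variables, unknown error distribution, identification, minimax rate

## 1 Introduction

Efficiency analysis compares firms with the best that their technology allows. A firm turns inputs $x\in\mathbb R_+^p$ into outputs $y\in\mathbb R_+^q$, and we put $d=p+q$. A point $(x,y)$ *dominates* $(x',y')$ if $x\le x'$ and $y\ge y'$ coordinatewise. If the units $(X,Y)$ of a population have distribution $P$, the production set under free disposability is
$$\Phi(P)=\{z\in\mathbb R^d:\ z\text{ is dominated by a point of }\operatorname{supp}P\}.\tag{1.1}$$
Negative outputs are retained only for convenience. The boundary of $\Phi(P)$ is the frontier. For $p=1$ it is described by $\varphi(y)=\inf\{x:(x,y)\in\Phi(P)\}$.

When the units are observed exactly, $\Phi(P)$ can be estimated by the free disposal hull (FDH) of Deprins, Simar, and Tulkens (1984), or through the $m$-frontiers of Cazals, Florens, and Simar (2002). Schwarz, Van Bellegem, and Florens (2010) point out that both methods fail under measurement error of fixed size. They restore consistency when a single input carries normal error of unknown variance. They leave open the rate of convergence and the case of errors in both inputs and outputs, and note that their treatment of a noisy output does not obviously extend to several dimensions.

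This article treats these questions together and drops normality. We observe $n$ independent copies of
$$(Z,W)=(X+\varepsilon,\ Y+\eta),\qquad (X,Y),\ \varepsilon,\ \eta\ \text{ mutually independent}.\tag{1.2}$$
Nothing is known about the distributions of $\varepsilon\in\mathbb R^p$ and $\eta\in\mathbb R^q$. They may be biased, skewed, discrete or without moments, and the coordinates within each vector may be dependent. In place of distributional assumptions we use familiar axioms of production theory (Shephard, 1970).

**(A1)** *Inaction and no free lunch:* $\operatorname{supp}P\cap\{x=0\}=\{(0,0)\}$.

**(A2)** *Bounded output sets:* every subset of $\operatorname{supp}P$ on which $x$ is bounded is itself bounded.

Because (A1) concerns the support, it requires that the population contain arbitrarily small units.

We prove three main results. First, (A1) identifies $\Phi(P)$, without convexity, smoothness, boundedness or moment conditions. Second, under (A1) and (A2), one estimator is strongly consistent whatever the errors are. Third, we determine the minimax rate on compactly supported classes with polynomial mass near the frontier. It changes regime according to whether output can rise from the origin faster than the square root of input. Without (A1), we show that the frontier is still identified up to translation if (A2) holds and all error coordinates are independent.

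Section 2 reviews earlier work. Section 3 treats identification and consistency, and Section 4 treats rates. Section 5 concludes, and the proofs are in the appendix.

## 2 Boundary estimation from noisy observations

Noise and inefficiency both move an observation away from the frontier. The literature separates them in three main ways.

One line of work restricts the error distribution. Goldenshluger and Tsybakov (2004) estimate an endpoint, and Brunel, Klusowski, and Yang (2021) a convex support, when the errors are known or belong to a specified class. Hall and Simar (2002) let the noise level tend to zero. Schwarz and Van Bellegem (2010) identify an unknown normal variance from a gap in the support, and Kneip, Simar, and Van Keilegom (2015) obtain logarithmic rates for a frontier when that variance is unknown. Daouia, Florens, and Simar (2020) regularize the deconvolution behind partial frontiers. Florens, Simar, and Van Keilegom (2020) study symmetric errors. In these frontier models the noise affects one variable.

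Another line uses extra observations or extra independence. Repeated measurements identify the error distribution (Li & Vuong, 1998), and Ben-Moshe and Genesove (2025) estimate frontiers from panels. Schennach and Hu (2013) identify a regression function with errors in both variables from one cross section. Applied to a frontier, their model makes inefficiency independent of the true regressor.

The line closest to ours exploits independence between two blocks of errors. Write $\psi_P(\xi)=\int e^{i\xi^\top z}P(dz)$. Gassiat, Le Corff, and Lehéricy (2022) use the fact that, in model (1.2), the ratio $\psi_P(s,t)/\{\psi_P(s,0)\psi_P(0,t)\}$ is determined near zero by the data. They identify $P$ up to translation if its tails are light enough and if no section $\psi_P(s,\cdot)$ or $\psi_P(\cdot,t)$, with $s$ or $t$ complex, vanishes identically. Under these conditions, Capitao-Miniconi, Gassiat, and Lehéricy (2023) estimate compact supports with polynomial local mass at the rate $(\log\log n)^{2+\epsilon}/\log n$, for any $\epsilon>0$. They also give a nearly matching lower bound.

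Basic frontier models fall outside that theory. Let $X=Y^2+S$ with an independent inefficiency $S\ge0$. If $S$ is uniform on $[0,1]$, then $\psi_P(2\pi,\cdot)\equiv0$. If $S$ is exponential, as in the simulations of Schwarz et al. (2010), the tail condition fails. The obstacle is intrinsic, because $S$ can be moved into $\varepsilon$ without changing the data. Thus $P$ is not identified, even under (A1) and (A2), and one cannot proceed by deconvolving first.

We borrow the cancellation of the errors from Gassiat et al. (2022). The new step is to read it as an identity between positive measures on an orthant and to compare their supports. This determines the frontier without determining $P$.

## 3 A new estimator of the production set from noisy observations

Throughout, $|\cdot|$ is the $\ell^1$ norm and $\star$ denotes convolution. A scalar added to or compared with a vector applies to each coordinate. The vector $e\in\mathbb R^d$ has its $p$ input coordinates equal to $1$ and its $q$ output coordinates equal to $-1$. We write $\mathcal G$ for the set of products of a distribution on $\mathbb R^p$ and a distribution on $\mathbb R^q$. The observations (1.2) have distribution $Q=P\star G$ with $G\in\mathcal G$.

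### 3.1 Identification of the production set

For identification we can also allow input and output errors to be correlated through an unknown normal component.

**Theorem 3.1.** *Let $P,P'$ be distributions on $\mathbb R_+^d$ satisfying (A1). Let $G,G'\in\mathcal G$, and let $\Sigma,\Sigma'$ be covariance matrices, possibly zero. If*
$$P\star G\star N(0,\Sigma)=P'\star G'\star N(0,\Sigma'),$$
*then $\Phi(P)=\Phi(P')$.*

Some restriction on the dependence between the errors is necessary, since otherwise the whole observation could be declared noise. Some anchor such as (A1) is also necessary, since a translation can be moved from $P$ to $G$. With independent error coordinates and bounded output sets, translation is the only ambiguity.

**Proposition 3.2.** *Let $P,P'$ be distributions on $\mathbb R_+^d$ satisfying (A2), and let $G$ and $G'$ each have $d$ independent coordinates. If $P\star G=P'\star G'$, then $\Phi(P')$ is a translate of $\Phi(P)$.*

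The following construction underlies Theorem 3.1 and our estimators. Arrange four units $z_i=(x_i,y_i)$ in a two-by-two table with rows $(z_1,z_2)$ and $(z_3,z_4)$. Record the total input of each row and the total output of each column:
$$\Theta(z_1,z_2,z_3,z_4)=(x_1+x_2,\ x_3+x_4,\ y_1+y_3,\ y_2+y_4).$$
For finite measures $P,P'$, let $N_{P,P'}$ be the image of $P\otimes P'\otimes P'\otimes P$ under $\Theta$. Let $\tilde N_{P,P'}$ be the same measure with the two row totals exchanged. We call $P'$ *balanced with* $P$ if $N_{P,P'}=\tilde N_{P,P'}$. The Fourier transform of $N_{P,P'}-\tilde N_{P,P'}$ at $(s_1,s_2,t_1,t_2)$ is
$$\begin{aligned}D_{P,P'}={}&\psi_P(s_1,t_1)\psi_P(s_2,t_2)\,\psi_{P'}(s_1,t_2)\psi_{P'}(s_2,t_1)\\&-\psi_P(s_2,t_1)\psi_P(s_1,t_2)\,\psi_{P'}(s_1,t_1)\psi_{P'}(s_2,t_2).\end{aligned}\tag{3.1}$$
Note that $D_{P',P}=-D_{P,P'}$. For $G\in\mathcal G$ the errors factor out:
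$$D_{P\star G,P'}=\psi_G(s_1,t_1)\psi_G(s_2,t_2)\,D_{P,P'}.\tag{3.2}$$

We show in the appendix that observationally equivalent distributions are balanced. To see why this is useful, put a unit $(x,y)$ of $P$ in the first cell and inactive units in the other three. Balance provides a second table with the row totals exchanged. Its first row uses no input and so produces nothing. The output $y$ must therefore come from the unit $z_3$ of $P'$, which uses at most $x$.

### 3.2 A consistent estimator

From now on the model is (1.2). Let $Q_n$ be the empirical distribution of the observations, and let $h_m$ be the density of $m$ independent standard Cauchy variables. Let $\mathcal M$ be the set of measures on $\mathbb R_+^d$ of mass at most one. Define a contrast and a set of candidates by
$$\Gamma_n(P')=\int_{\mathbb R^{2d}}|D_{Q_n,P'}|\,h_{2d},\qquad \mathcal C_n=\{P'\in\mathcal M:\Gamma_n(P')<b_n\},\qquad b_n=n^{-1/3}.\tag{3.3}$$
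No estimate of the error distribution is involved.

The set $\mathcal C_n$ need not shrink to a point, and a support can be changed by moving very little mass. We therefore classify each point $z$ by comparing evidence that it is attainable with evidence that it is not. The device of two competing sequences of closed hypotheses is known from Dembo and Peres (1994).

For an integer $j\ge1$ put $\Lambda_j=\{1,1/2,\dots,1/j\}$. Let $\mathcal A_j(\delta)$ consist of those $P'\in\mathcal M$ such that, for some $\rho\in\Lambda_j$ with $\rho\le\delta$,
$$P'\{|x'|\le\rho,\ |y'|\le\delta\}\ge1/j\qquad\text{and}\qquad P'\{|x'|<2\rho,\ |y'|>\delta\}=0.$$
This is an approximate form of (A1). For $z=(x,y)$ let
$$\mathcal I_j(z)=\bigcup_{\delta\in\Lambda_j}\big\{P'\in\mathcal A_j(\delta):P'\{x'\le x-\delta,\ y'\ge y+\delta,\ |y'|\le j\}\ge1/j\big\},$$
$$\mathcal O_j(z)=\bigcup_{\delta\in\Lambda_j}\big\{P'\in\mathcal A_j(\delta):P'\{x'<x+2\delta,\ y'>y-2\delta\}=0\big\}.$$
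The estimator is
$$\hat\Phi_n=\{z:\ \text{for some }j,\ \ \mathcal C_n\cap\mathcal I_j(z)\ne\emptyset\ \text{ and }\ \mathcal C_n\cap\mathcal O_j(z)=\emptyset\}.\tag{3.4}$$

**Theorem 3.3.** *Let $P$ satisfy (A1) and (A2), and let $G\in\mathcal G$ be arbitrary. The set $\hat\Phi_n$ satisfies free disposability. With probability one, every compact subset of the interior of $\Phi(P)$ is eventually contained in $\hat\Phi_n$, and every compact set disjoint from $\Phi(P)$ is eventually disjoint from $\hat\Phi_n$.*

For $p=1$ it follows that $\inf\{x:(x,y)\in\hat\Phi_n\}\to\varphi(y)$ almost surely wherever $\varphi$ is finite and continuous. The robust $m$-frontier of Schwarz et al. (2010) needs a sequence $m_n$ whose admissible growth depends on the unknown distribution. No quantity in (3.4) depends on $P$ or $G$.

## 4 Optimal frontier estimation in the presence of unknown noise

### 4.1 The minimax rate

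Let $\mathcal P(\gamma,\alpha,K)$ be the class of distributions satisfying the following two conditions.

**(B1)** $0\in\operatorname{supp}P\subset\{(x,y)\in[0,K]^d:|y|\le K|x|^\gamma\}$.

**(B2)** $P(X\le x+r,\ Y\ge y-r)\ge r^\alpha/K$ for all $(x,y)\in\operatorname{supp}P$ and $0<r\le1$.

Condition (B1) quantifies (A1). For a homogeneous production function, $\gamma$ is the degree of returns to scale. Conditions like (B2) also govern the rate of the FDH estimator without noise. As an example, $X=Y^2+S$ with $Y$ and $S$ independent and uniform on $[0,1]$ has $\gamma=1/2$ and $\alpha=2$.

For the errors, put
$$\mathcal G(K)=\{G\in\mathcal G:|\psi_G(\xi)|\ge1/2\text{ whenever }|\xi|\le1/K\}.$$
This only limits their scale: every $G\in\mathcal G$ belongs to $\mathcal G(K)$ for some $K$.

Given $\gamma$, find the least $j\le n$ for which $\mathcal C_n$ meets $\mathcal P(\gamma,j,j)$, and take $\hat P$ in the intersection. If there is no such $j$, take the point mass $\hat P=\delta_0$. Set
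$$\tilde\Phi_n=\Phi(\hat P).\tag{4.1}$$
Since $\Gamma_n$ is weakly continuous, $\hat P$ can be chosen measurably, as the first suitable term of a fixed dense sequence in $\mathcal P(\gamma,j,j)$. The estimator uses $\gamma$, but not $\alpha$, $K$ or $G$.

Let $d_H$ be the Hausdorff distance for the maximum norm, and let
$$r_n=\frac{(\log\log n)^2}{\log n}.$$

**Theorem 4.1.** *Let $0<\gamma\le1$, $\alpha>0$ and $K\ge6$, and write $\mathcal P=\mathcal P(\gamma,\alpha,K)$. There are constants $c,C>0$ such that the following hold for all large $n$.*

*(i) The estimator (4.1) satisfies*
$$\sup_{P\in\mathcal P,\ G\in\mathcal G(K)}\mathbb E\,d_H(\tilde\Phi_n,\Phi(P))\le C\,r_n^{\min(1,2\gamma)}.$$

*(ii) For every estimator, the same supremum is at least $c\,r_n^{\min(1,2\gamma)}$. This remains true if $G$ is required to have mean zero.*

*(iii) If $G=N(0,I_d)$ is known, the minimax risk over $\mathcal P$ lies between $c\,r_n$ and $C\,r_n$.*

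For $\gamma\ge1/2$, therefore, the worst case over unknown errors has the same rate as known normal errors. For $\gamma<1/2$ it is strictly slower. The frontier $x=y^2$ is on the borderline.

The proof explains the threshold. The data resolve distances of order $r_n$ inside the range of the variables, but of order $r_n^2$ at the edge $x=0$. Units with input of order $r_n^2$ thus cannot be told apart from units with no input. They may produce up to $r_n^{2\gamma}$, and variation of that size can be exchanged with output error.

### 4.2 Two complements

With one input and one output, the loss for $\gamma<1/2$ concerns only the position of the frontier. Its shape can be estimated at rate $r_n$ even if there are no small units. Let $c(P)$ be the point whose coordinates are the smallest input and the largest output in $\operatorname{supp}P$.

**Proposition 4.2.** *Let $p=q=1$, $\alpha>0$ and $K\ge6$. Over all distributions $P$ on $[0,K]^2$ satisfying (B2), and all $G\in\mathcal G(K)$, the minimax Hausdorff risk for estimating $\Phi(P)-c(P)$ has exact order $r_n$.*

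Logarithmic rates are a worst case. The estimator (4.1) converges faster under less smooth errors, without being told about them.

**Proposition 4.3.** *Let $\mathcal P$ be as in Theorem 4.1 and let $\beta\ge0$ be an integer. There is $\kappa>0$ such that $\mathbb E\,d_H(\tilde\Phi_n,\Phi(P))=O(n^{-\kappa})$, uniformly over $P\in\mathcal P$ and over $G\in\mathcal G$ with $|\psi_G(\xi)|\ge(1+|\xi|)^{-\beta}/K$ for all $\xi$.*

We do not claim that the exponent obtained in the proof is optimal.

## 5 Conclusion and further research

When input and output errors are additive and independent of each other and of the true unit, inaction and no free lunch can replace a model for the errors. They identify the production set, although the distribution of inefficiency remains unidentified. With bounded output sets they also allow consistent estimation. On the classes of Section 4, the cost of not knowing the errors is determined up to constants.

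Several questions remain. The estimators are defined through nonconvex problems over measures, and we have not studied their computation or their behaviour in small samples. The estimator (4.1) requires $\gamma$, and we do not know whether adaptation to $\gamma$ is possible without loss. The correlated normal component of Theorem 3.1 is covered only for identification. Finally, the best exponent in Proposition 4.3 is unknown.

## A Proofs

We write $N,\tilde N$ for $N_{P,P'},\tilde N_{P,P'}$. The map $\Theta$ is continuous and proper on $(\mathbb R_+^d)^4$, because bounded sums of nonnegative terms have bounded terms. Hence
$$\operatorname{supp}N=\Theta(\operatorname{supp}P\times\operatorname{supp}P'\times\operatorname{supp}P'\times\operatorname{supp}P).\tag{A.1}$$
A *table* is an element $(z_1,z_2,z_3,z_4)$ of this product of supports.

### A.1 Proof of Theorem 3.1

We begin with two lemmas.

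**Lemma A.1.** *Let $f$ be continuous on a product of closed upper half-planes. Suppose that it is holomorphic in each variable on the open half-plane whenever the other variables are fixed. If $f$ vanishes on a real neighbourhood of zero, then $f\equiv0$. In particular, a finite signed measure on $\mathbb R_+^m$ whose Fourier transform vanishes near zero is the zero measure.*

*Proof.* Fix all variables but the first at small real values. The resulting function vanishes on a boundary interval, so it vanishes identically by Schwarz reflection. Repeat this for the second variable, with the first now arbitrary, and continue. Fourier transforms of measures on $\mathbb R_+^m$ extend to functions of the stated kind. □

Call a nonzero finite measure $P'$ on $\mathbb R_+^d$ *$\delta$-anchored* if $|x|$ attains its minimum on $\operatorname{supp}P'$ and every minimizer $(x,y)$ has $|x|\le\delta$ and $|y|\le\delta$. Condition (A1) is the case $\delta=0$.

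**Lemma A.2.** *If $P$ satisfies (A1), and $P'$ is $\delta$-anchored and balanced with $P$, then*
$$\Phi(P)+\delta e\subset\Phi(P')\qquad\text{and}\qquad\Phi(P')+\delta e\subset\Phi(P).$$

*Proof.* Fix a minimizer $z_0=(x_0,y_0)$ of $|x|$ on $\operatorname{supp}P'$. By (A.1) and balance, for each table there is another with the row totals exchanged and the same column totals.

Let $z=(x,y)\in\operatorname{supp}P$. From the table $(z,z_0,z_0,0)$ we obtain a table with
$$x_1+x_2=x_0,\qquad x_3+x_4=x+x_0,\qquad y_1+y_3=y+y_0.$$
Since $|x_1|+|x_2|=|x_0|\le|x_2|$, we have $x_1=0$. Then $y_1=0$ by (A1). Thus $x_3\le x+\delta$ and $y_3\ge y$, which gives the first inclusion.

Now let $z=(x,y)\in\operatorname{supp}P'$. From the table $(0,z_0,z,0)$ we obtain a table with
$$x_1+x_2=x,\qquad x_3+x_4=x_0,\qquad y_1+y_3=y.$$
Here $|x_3|\le|x_0|$, so $z_3$ is a minimizer and $|y_3|\le\delta$. Thus $x_1\le x$ and $y_1\ge y-\delta$, which gives the second inclusion. □

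*Proof of Theorem 3.1.* Let $Q$ be the common distribution of the observations. The product
$$\psi_Q(s_1,t_1)\psi_Q(s_2,t_2)\psi_Q(s_1,t_2)\psi_Q(s_2,t_1)$$
is symmetric in $(s_1,s_2)$. Expand its first two factors using $(P,G,\Sigma)$ and its last two using $(P',G',\Sigma')$. The contributions of $G$, $G'$ and the diagonal blocks of $\Sigma,\Sigma'$ form a symmetric factor that is nonzero near the origin. Cancelling it gives, near the origin,
$$\psi_N=\psi_{\tilde N}\,\exp\{(s_1-s_2)^\top B(t_1-t_2)\},\tag{A.2}$$
where $B$ is the upper right $p\times q$ block of $\Sigma-\Sigma'$. By Lemma A.1, (A.2) holds whenever all arguments have nonnegative imaginary parts.

Take $s_1=i\lambda u$, $t_1=i\lambda v$ and $s_2=t_2=0$, with $u,v\ge0$ and $\lambda\to\infty$. Both $\psi_N$ and $\psi_{\tilde N}$ become Laplace transforms of nonnegative random variables, so their logarithms are $O(\lambda)$. The last factor in (A.2) is $\exp(-\lambda^2u^\top Bv)$. Hence $u^\top Bv=0$ for all $u,v\ge0$, and $B=0$. Therefore $N=\tilde N$, and Lemma A.2 with $\delta=0$ completes the proof. □

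### A.2 Proof of Proposition 3.2

Let $a$ be the product of the $p$ input marginals of $P$ and $b$ the product of its $q$ output marginals. Define $a',b'$ likewise from $P'$. Near zero, the ratio of a characteristic function to the product of its marginal characteristic functions is unchanged by errors with independent coordinates. Cross-multiplying and using Lemma A.1 gives $P\star(a'\otimes b')=P'\star(a\otimes b)$. With $M=P\star(a'\otimes\delta_0)$ and $M'=P'\star(a\otimes\delta_0)$, this reads
$$M\star(\delta_0\otimes b')=M'\star(\delta_0\otimes b).\tag{A.3}$$

In particular, $M$ and $M'$ have the same input marginal. Choose a bounded set $S$ to which this marginal gives positive mass. Let $m$ be the product of the $q$ output marginals of $M$ conditioned on $x\in S$, and define $m'$ likewise. Both have compact support by (A2). Conditioning (A.3) on $x\in S$ and taking marginals gives $m\star b'=m'\star b$. Laplace transforms are positive, so we may divide (A.3) by this identity to obtain
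$$P\star(a'\otimes m')=P'\star(a\otimes m).$$
The support of $a\otimes m$ is a product of closed sets, with inputs bounded below and outputs bounded above. It therefore contains a point $w$ that dominates all its other points. Let $w'$ be the corresponding point for $a'\otimes m'$. Supports add under convolution on the orthant, so $\Phi(P)+w'=\Phi(P')+w$. □

### A.3 Proof of Theorem 3.3

By (3.2), the population contrast is
$$\Gamma(P'):=\int|D_{Q,P'}|\,h_{2d}=\int|\psi_G(s_1,t_1)\psi_G(s_2,t_2)|\,|D_{P,P'}|\,h_{2d}.\tag{A.4}$$
It satisfies $\Gamma(P)=0$. Put $R_n=4\int|\psi_{Q_n}-\psi_Q|\,h_d$ and $E_n=\{R_n<b_n\}$.

**Lemma A.3.** *For all large $n$, uniformly in $Q$, we have $\mathbb P(E_n^c)\le\exp(-n^{1/3}/128)$. On $E_n$, the true $P$ belongs to $\mathcal C_n$, and $\Gamma(P')<2b_n$ for every $P'\in\mathcal C_n$.*

*Proof.* All factors in (3.1) have modulus at most one, so $|\Gamma_n-\Gamma|\le R_n$ on $\mathcal M$. This gives the assertions on $E_n$. Moreover $\mathbb ER_n\le4/\sqrt n$, which is at most $b_n/2$ for large $n$. Changing one observation changes $R_n$ by at most $8/n$. The bounded differences inequality gives the probability bound. □

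**Lemma A.4.** *If $\mathcal K\subset\mathcal M$ is vaguely closed and contains no measure balanced with $P$, then $\inf_{\mathcal K}\Gamma>0$.*

*Proof.* Suppose that $\Gamma(P'_m)\to0$ with $P'_m\in\mathcal K$. Since $\mathcal M$ is vaguely compact and metrizable, we may assume $P'_m\to P'\in\mathcal K$. As $\Theta$ is proper, $N_{P,P'_m}\to N$ and $\tilde N_{P,P'_m}\to\tilde N$ vaguely. The masses are bounded, so integrals of continuous functions vanishing at infinity converge. These include Fourier transforms of integrable functions, and therefore $\int gD_{P,P'_m}\to\int gD_{P,P'}$ for every integrable $g$.

By (A.4), $D_{P,P'_m}\to0$ in $L^1$ on a neighbourhood of zero. Hence $D_{P,P'}$ vanishes there. By Lemma A.1, $P'$ is balanced with $P$, a contradiction. □

*Proof of Theorem 3.3.* Write $\Phi=\Phi(P)$, which is closed by (A2). We use three facts.

(a) *The sets $\mathcal I_j(z)$ and $\mathcal O_j(z)$ increase with $j$ and are vaguely closed.* Monotonicity is clear. Each is a finite union of sets defined by lower bounds on the masses of compact sets and by zero mass on relatively open sets. Both kinds of condition are vaguely closed.

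(b) *If $\mathcal I_j(z)$ contains a measure balanced with $P$, then $z\in\Phi$. If $\mathcal O_j(z)$ contains one, then $z\notin\Phi$.* For $P'\in\mathcal A_j(\delta)$, the part of the support with $|x|\le\rho$ is nonempty and lies in $\{|y|\le\delta\}$. It is thus compact, and $P'$ is $\delta$-anchored. In the first case $z-\delta e\in\Phi(P')$, and in the second $z+\delta e\notin\Phi(P')$. Lemma A.2 gives both conclusions.

(c) *If $z$ is interior to $\Phi$, then $P\in\mathcal I_j(z)$ for some $j$. If $z\notin\Phi$, then $P\in\mathcal O_j(z)$ for some $j$.* By (A1), (A2) and compactness, $y\to0$ as $x\to0$ within $\operatorname{supp}P$. Since also $0\in\operatorname{supp}P$, for each $\delta>0$ we have $P\in\mathcal A_j(\delta)$ for all large $j$. Take $\delta$ to be the reciprocal of a large integer, so that $z-2\delta e\in\Phi$ in the first case and $z+2\delta e\notin\Phi$ in the second. The remaining condition then holds for large $j$.

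By Lemma A.3 and the Borel–Cantelli lemma, almost surely $E_n$ holds for all large $n$. We work on this event.

Let $z$ be interior to $\Phi$ and take $j$ from (c). Eventually $\mathcal C_n\cap\mathcal I_j(z)$ contains $P$. By (a), (b) and Lemma A.4, eventually $\mathcal C_n\cap\mathcal O_j(z)=\emptyset$. So eventually $z\in\hat\Phi_n$.

Let $z\notin\Phi$ and take $j_0$ with $P\in\mathcal O_{j_0}(z)$. By the same argument, eventually $\mathcal C_n$ meets $\mathcal O_{j_0}(z)$ and misses $\mathcal I_{j_0}(z)$. The first requirement in (3.4) then fails for $j\le j_0$, and the second fails for $j\ge j_0$. So eventually $z\notin\hat\Phi_n$.

If $z$ dominates $z'$, then $\mathcal I_j(z)\subset\mathcal I_j(z')$ and $\mathcal O_j(z')\subset\mathcal O_j(z)$. This proves free disposability. For interior $z$ and small $\delta>0$, the point $z-\delta e$ is eventually in $\hat\Phi_n$, and it dominates a neighbourhood of $z$. For $z\notin\Phi$ and small $\delta>0$, the point $z+\delta e$ is eventually outside $\hat\Phi_n$, and every point near $z$ dominates it. Finite covers give the statements for compact sets. □

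### A.4 Proof of the upper bounds in Theorem 4.1

The first lemma passes from low frequencies to polynomials. The second supplies polynomial cutoffs, built from the kernel of Dolph (1946). We write $T_k$ for the Chebyshev polynomial of degree $k$.

**Lemma A.5.** *Fix $m\ge1$, $L>0$ and $0<\nu\le1/2$. There are $C,\kappa>0$ with the following property. Let $\lambda$ be a difference of two distributions on $[0,L]^m$ with $\int_{[-\nu,\nu]^m}|\psi_\lambda|\le b\le1$. Then for all $k\ge1$ and all polynomials $f_1,\dots,f_m$ of degree at most $k$ that are bounded by one on $[0,L]$,*
$$\Big|\int f_1(u_1)\cdots f_m(u_m)\,\lambda(du)\Big|\le(Ck)^{mk}b^\kappa.$$

*Proof.* The function $\psi_\lambda$ is bounded and Lipschitz on $\mathbb R^m$, uniformly in $\lambda$. Hence $|\psi_\lambda|\le Cb^{1/(m+1)}$ on $[-\nu,\nu]^m$. It is also entire, and uniformly bounded on the polydisc of radius two.

In the disc of radius two slit along $[-\nu,\nu]$, the harmonic measure of the slit is at least some $\omega>0$ on the closed unit disc. Apply the two-constants theorem to one variable after another. This gives $|\psi_\lambda|\le Cb^\kappa$ on the unit polydisc, with $\kappa=\omega^m/(m+1)$. By Cauchy's inequalities, $|\int u^\ell\,d\lambda|\le C\,\ell!\,b^\kappa$ for each multi-index $\ell$. If all $\ell_i\le k$, then $\ell!\le k^{mk}$.

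Finally, the Bernstein–Walsh inequality bounds each $f_i$ by $C^k$ on the unit circle. The absolute values of its coefficients therefore sum to at most $(k+1)C^k$. Expanding the product gives the result. □

**Lemma A.6.** *Fix $L>0$ and $A\ge1$. There is $C_0\ge1$ such that the following holds for all large $k$, with $\tau=C_0(\log k)/k$. For each $a\ge0$ there is a polynomial $f_a$ of degree at most $k$ such that, for $u\in[0,L]$,*
$$0\le f_a(u)\le1,\qquad f_a(u)\ge\tfrac12\ \text{ if }u\le a,\qquad f_a(u)\le k^{-A}\ \text{ if }\sqrt u\ge\sqrt a+\tau.$$

*Proof.* For $a\ge L$ take $f_a=1$. Otherwise write $u=L\sin^2(\theta/2)$ with $\theta\in[0,\pi]$, let $\theta_a$ correspond to $u=a$, and put $\sigma=\tau/\sqrt L$. The function
$$\theta\mapsto T_k\big(\cos(\theta/2)/\cos(\sigma/2)\big)^2$$
is an even, nonnegative trigonometric polynomial of degree $k$. It is at most one for $\sigma\le|\theta|\le\pi$. Since $T_k(1+t)\ge\frac12(1+\sqrt{2t})^k$ for $t\ge0$, it is at least $\frac14\exp(ck\sigma)$ for $|\theta|\le\sigma/2$, with an absolute constant $c>0$.

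Normalize this function to a probability density on the circle. Its mass outside $[-\sigma,\sigma]$ is at most $8\pi\sigma^{-1}\exp(-ck\sigma)$, which is below $k^{-A}$ if $C_0$ is large. Convolve it with the indicator of the arc $|\theta|\le\theta_a+\sigma$. The result is an even trigonometric polynomial with values in $[0,1]$, hence a polynomial $f_a(u)$ of degree at most $k$. It is at least $1-k^{-A}$ for $\theta\le\theta_a$, and at most $k^{-A}$ for $\theta_a+2\sigma\le\theta\le\pi$. The latter range contains every $u$ with $\sqrt u\ge\sqrt a+\tau$, because $\sqrt u$ is $(\sqrt L/2)$-Lipschitz in $\theta$. □

*Proof of part (i).* Put $J=\lceil\max(\alpha,K)\rceil$ and $L=2J$, and let $n\ge J$. Constants below depend only on $p,q,\gamma,\alpha,K$. The loss never exceeds $n$, so the contribution of $E_n^c$ is negligible by Lemma A.3.

On $E_n$, both $P$ and $P'=\hat P$ belong to $\mathcal P(\gamma,J,J)$, because the classes are nested. Also $\Gamma(P')<2b_n$. By (A.4), with $\nu=1/(dK)$,
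$$\int_{[-\nu,\nu]^{2d}}|D_{P,P'}|\le Cb_n.\tag{A.5}$$
Apply Lemma A.5 to $N-\tilde N$, with $k=\lfloor c_0\log n/\log\log n\rfloor$ and $c_0>0$ small. For some $c_1>0$ and all large $n$,
$$\Big|\int F\,d(N-\tilde N)\Big|\le n^{-c_1}\tag{A.6}$$
for every product $F$ of polynomials as in that lemma.

Take $A=8J+1$ in Lemma A.6, and put $r=k^{-2}\le\tau^2$. Fix $(x,y)\in\operatorname{supp}P$. With superscripts denoting coordinates, define
$$F(u_1,u_2,v_1,v_2)=\prod_{i=1}^p f_{x^i+2r}(u_1^i)\,f_{2r}(u_2^i)\ \prod_{l=1}^q f_{L-y^l+r}(L-v_1^l).$$
Consider the tables with
$$x_1\le x+r,\qquad y_1\ge y-r,\qquad x_2,x_3,x_4\le r.\tag{A.7}$$
By (B2), applied once at $(x,y)$ and three times at the origin, they have probability at least $(r^J/J)^4$. On them $F\circ\Theta\ge2^{-2d}$. Hence $\int F\,dN\ge ck^{-8J}$, and (A.6) gives $\int F\,d\tilde N>k^{-A}$ for large $n$.

By Lemma A.6, $F\le k^{-A}$ on $[0,L]^{2d}$ outside the set
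$$S=\{u_1\le x+C\tau,\quad u_2\le6\tau^2,\quad v_1\ge y-C\tau\}.$$
Thus $\tilde N(S)>0$, and there is a table with
$$x_3+x_4\le x+C\tau,\qquad x_1+x_2\le6\tau^2,\qquad y_1+y_3\ge y-C\tau.$$
By (B1), $|y_1|\le C\tau^{2\gamma}$. So $z_3\in\operatorname{supp}P'$ dominates $(x,y)+C(\tau+\tau^{2\gamma})e$.

Condition (A.5) is symmetric in $P$ and $P'$, so the same holds with their roles exchanged. Therefore $d_H(\Phi(P),\Phi(P'))\le C(\tau+\tau^{2\gamma})$. Since $\tau$ has order $r_n$, part (i) follows. □

*Proof of the upper bound in part (iii).* Choose $P'\in\mathcal P$ with $\int|\psi_{Q_n}-\psi_{P'}\psi_G|\,h_d<b_n$, and take $P'=\delta_0$ if there is none. On $E_n$ the true $P$ qualifies, so $\int_{[-\nu,\nu]^d}|\psi_P-\psi_{P'}|\le Cb_n$. Lemma A.5 gives the analogue of (A.6) for $P-P'$. For $(x,y)\in\operatorname{supp}P$, use
$$F(u,v)=\prod_i f_{x^i+r}(u^i)\prod_l f_{L-y^l+r}(L-v^l).$$
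By (B2), $\int F\,dP\ge ck^{-2J}$, so $\int F\,dP'>k^{-A}$. Some point of $\operatorname{supp}P'$ therefore dominates $(x,y)+C\tau e$. By symmetry, $d_H(\Phi(P),\Phi(P'))\le C\tau$ on $E_n$. Off $E_n$ the loss is at most $K$. □

### A.5 Proof of the lower bounds in Theorem 4.1

We use moment matching, a standard method for normal mixtures (Cai & Low, 2011; Wu & Yang, 2020). In this subsection,
$$k=\lceil3\log n/\log\log n\rceil,\qquad \tau=\frac{\alpha\log k}{6k}.$$
Again $\tau$ has order $r_n$. We take $n$ large enough that $\tau\le1/2$ and $\tau^\alpha\le k^{-\alpha/2}$.

**Lemma A.7.** *There are finitely supported distributions $\mu_0$ on $[\tau^2,1]$ and $\mu_1$ on $\{0\}\cup[\tau^2,1]$ that have the same first $k$ moments and satisfy $\mu_1\{0\}\ge\tau^\alpha$.*

*Proof.* Take the $k+1$ extremal points of $T_k$, transplanted to $[\tau^2,1]$. Lagrange interpolation gives a signed measure $\lambda$ on these nodes with $\int f\,d\lambda=f(0)$ whenever $\deg f\le k$. Its weights alternate in sign, as do the values $\pm1$ of the transplanted $T_k$. Its total variation is therefore
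$$\|\lambda\|=T_k\Big(\frac{1+\tau^2}{1-\tau^2}\Big)\le\Big(\frac{1+\tau}{1-\tau}\Big)^k\le\exp(3k\tau)=k^{\alpha/2}.$$
Take $\mu_0=|\lambda|/\|\lambda\|$ and $\mu_1=(|\lambda|-\lambda+\delta_0)/\|\lambda\|$, where $|\lambda|$ is the variation measure. □

**Lemma A.8.** *If two distributions on $[-2,2]^d$ have the same moments up to total degree $k$, their convolutions with $N(0,I_d)$ are at total variation distance $o(1/n)$.*

*Proof.* Let $m_\ell$ be the difference of their moments with multi-index $\ell$. Divide the difference of the two convolved densities by the standard normal density, and expand in Hermite polynomials. By Cauchy–Schwarz, the squared $L^1$ distance is at most
$$\sum_{|\ell|>k}\frac{m_\ell^2}{\ell!}\le4\sum_{j>k}\frac{(4d)^j}{j!}=n^{-3+o(1)}.\qquad\square$$

By Le Cam's two-point inequality, it suffices to find two admissible models whose observation laws are as in Lemma A.8 and whose production sets are suitably far apart. We take $p=q=1$. In higher dimensions, set the other true coordinates to zero and give them independent standard normal errors.

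*First pair: known normal errors.* Put $r=\tau/4$. For $i=0,1$, let $P_i$ give mass $1/4$ to each of the points
$$(0,0),\qquad(1/4,\ 1/2-r),\qquad(1/2+r,\ 3/4).$$
The remaining mass $1/4$ follows the law of $(V,V)$, where $V=1/2\pm\sqrt U/4$ with $U\sim\mu_i$ and an independent fair sign. The moments of $P_0$ and $P_1$ agree up to degree $k$. Condition (B1) holds because $y\le2x$ and $x\le1$ on both supports.

Every support point other than $(1/2,1/2)$ is dominated by one of the three displayed atoms, so (B2) holds there. The point $(1/2,1/2)$ occurs only under $P_1$, with mass at least $\tau^\alpha/4$. This gives (B2) at that point for radii below $r$. The second displayed atom gives it for the other radii. Thus $P_0,P_1\in\mathcal P$.

Every point of $\Phi(P_0)$ has $y\le1/2-r$ or $x\ge1/2+r$, whereas $(1/2,1/2)\in\Phi(P_1)$. The Hausdorff distance is therefore at least $\tau/4$. With $G=N(0,I_d)$ this proves the lower bound in part (iii). Since $N(0,I_d)\in\mathcal G(K)$, it also proves part (ii) for $\gamma\ge1/2$.

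*Second pair: output exchanged with error.* Put $\Delta=\tau^{2\gamma}$ and $\pi_i=(\delta_{\tau^2}+\mu_i)/2$. Let
$$(w_0,\Delta_0)=(1/3,\ \Delta),\qquad(w_1,\Delta_1)=(2/3,\ \Delta/2),\qquad B_i=(1-w_i)\delta_0+w_i\delta_{\Delta_i}.$$
Both $B_0$ and $B_1$ have mean $\Delta/3$. Define
$$P_i=(1-w_i)\,\pi_1\otimes\delta_0+w_i\,\pi_0\otimes\delta_{\Delta_i},\qquad H_i=\delta_0\otimes(B_{1-i}\star\delta_{-\Delta/3}),\qquad G_i=H_i\star N(0,I_2).$$
Each $G_i$ has mean zero. It belongs to $\mathcal G(K)$, since $|\psi_{G_i}(\xi)|\ge(1-1/K)\exp\{-1/(2K^2)\}\ge1/2$ for $|\xi|\le1/K$.

Under $P_i$, positive output occurs only for $x\ge\tau^2$, where $\Delta_i\le x^\gamma$. The origin has mass at least $\tau^\alpha/6$. So (B1) holds. The atom $(\tau^2,\Delta_i)$ has mass at least $1/6$ and dominates every support point except the origin. This gives (B2) at those points, and at the origin for radii of at least $\tau^2$. The mass of the origin covers the smaller radii. Thus $P_i\in\mathcal P$.

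Up to degree $k$, the moments of $P_i$ are those of $\pi_0\otimes B_i$. The moments of $P_i\star H_i$ are therefore those of $\pi_0\otimes(B_0\star B_1\star\delta_{-\Delta/3})$, which does not depend on $i$. Lemma A.8 applies to the observation laws $P_i\star G_i$. The largest outputs of the two technologies are $\Delta$ and $\Delta/2$, so the Hausdorff distance is at least $\tau^{2\gamma}/2$. This proves part (ii) for $\gamma<1/2$. □

### A.6 Proofs of Propositions 4.2 and 4.3

We return to the notation of Section A.4.

*Proof of Proposition 4.2.* Both members of the first pair in Section A.5 have $c(P_i)=(0,3/4)$. This gives the lower bound.

For the upper bound, define $P'=\hat P$ as in (4.1), with (B1) replaced by the requirement that the support lie in $[0,j]^2$. Use the estimator $\Phi(P')-c(P')$. As before, $E_n^c$ is negligible and (A.6) holds on $E_n$. Write $c(P)=(\underline x,\overline y)$ and $c(P')=(\underline x',\overline y')$, and fix $(x,y)\in\operatorname{supp}P$. By (B2), the tables with
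$$x_1\le x+r,\qquad y_1\ge y-r,\qquad x_2\le\underline x'+r,\qquad y_3\ge\overline y'-r$$
have probability at least $(r^J/J)^3$. Take $F=f_{x+\underline x'+2r}(u_1)\,f_{L-y-\overline y'+2r}(L-v_1)$. The argument for part (i) of Theorem 4.1 yields a table with
$$x_3+x_4\le x+\underline x'+C\tau,\qquad y_1+y_3\ge y+\overline y'-C\tau.$$
Since $x_4\ge\underline x$ and $y_1\le\overline y$, the point $z_3-c(P')$ dominates $(x,y)-c(P)+C\tau e$. Exchanging $P$ and $P'$ completes the proof. □

*Proof of Proposition 4.3.* Work on $E_n$ with $P'=\hat P$, and put $m=2\beta+4d$. The weight multiplying $|D_{P,P'}|$ in (A.4) is at least $c(1+|\xi|)^{-m}$ at $\xi\in\mathbb R^{2d}$.

Fix $(x,y)\in\operatorname{supp}P$ and $0<r\le1$. A product of smooth cutoffs gives a function $F$ with values in $[0,1]$ and support in a fixed bounded set, with the following properties. It equals one on the image under $\Theta$ of the tables (A.7). It vanishes outside $\{u_1\le x+3r,\ u_2\le3r,\ v_1\ge y-2r\}$. Its derivatives of order at most $m$ are bounded by $Cr^{-m}$.

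The Fourier transform of $F$ is then at most $Cr^{-m}(1+|\xi|)^{-m}$ in modulus. By Fourier inversion and (A.4),
$$\int F\,d\tilde N\ \ge\ (r^J/J)^4-Cr^{-m}b_n.$$
This is positive for $r=C'b_n^{1/(4J+m)}$ with $C'$ large. As in Section A.4, (B1) and symmetry give $d_H(\Phi(P),\Phi(P'))\le Cr^\gamma$. The claim follows with $\kappa=\gamma/\{3(4J+m)\}$. □
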